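\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title{Byzantine-Resilient Gradient Coding by Pairing:
A Short Proof of the Tradeoff Between Communication and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact recovery of a sum of gradients from workers of which up to
$s$ are malicious. Hofmeister, Ma{\ss}ny, Yaakobi and Bitar showed that
replication $s+u$ suffices if the main node computes $\lfloor s/u\rfloor$
partial gradients itself and holds a short dialogue with the workers. We give a
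short, self-contained proof of their theorem, with the same bounds on
replication, computation, communication and rounds. In place of their
elimination tournament we use one observation: given $k\le u$ disjoint pairs of
disagreeing workers, a single local computation is enough to expose $k$
malicious workers. Exposing $s+1-u$ workers leaves an honest majority, so
$\lceil (s+1-u)/u\rceil=\lfloor s/u\rfloor$ such steps suffice. The proof also
shows that the number of rounds can be made proportional to
$\lfloor s/u\rfloor$ rather than to $s+1-u$.
\end{abstract}

\section{Introduction}

In distributed gradient descent, a main node hands out data samples to workers
and needs the sum of the corresponding gradients back. Gradient
coding~\cite{tandon} protects this sum against $s$ unresponsive workers by
giving each sample to $s+1$ workers. If the $s$ workers may lie, the replication
rises to $2s+1$, as in DRACO~\cite{draco}.

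Hofmeister, Ma{\ss}ny, Yaakobi and Bitar~\cite{hmyb} showed how to go below
$2s+1$ by letting the main node question the workers and compute a few gradients
locally. Their main result, \cite[Theorem~3]{hmyb}, achieves replication $s+u$
with the optimal number $\lfloor s/u\rfloor$ of local computations, and with a
communication overhead logarithmic in the number of samples. The proof sorts the
workers into classes with equal responses and runs a tournament between class
representatives, whose classmates may or may not commit to their claims. The
cost is then bounded by identifying the adversary's most expensive strategy.

The journal version~\cite{journal} refines the communication bound at the price
of more rounds. Jain et al.~\cite{jain} treat general data assignments with
$s+1-u$ local computations, and Rajesh et al.~\cite{rajesh} study the recovery
of all individual results. Recently, W\"ullner et al.~\cite{unify} achieved
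$\lfloor s/u\rfloor$ local computations for every balanced assignment. Their
correctness argument is short, but all remaining workers take part in every step
of a binary search, so it does not give the communication bound of~\cite{hmyb}.

In this work, we prove the theorem of~\cite{hmyb} in full with a protocol that
has no classes, representatives or tournament. It works in stages, each of which
spends one local computation and removes a number of malicious workers that is
fixed in advance. The bounds follow by adding up the stages.

Several ingredients are borrowed. The binary search between two workers is used
in~\cite{hmyb}, and we use it in the form known from refereed
delegation~\cite{crr}. The rule that an answer with too few supporters must be
false is also from~\cite{hmyb}. Pairing off disagreeing voters is the idea
behind the majority algorithm of Boyer and Moore~\cite{bm}, and setting aside a
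pair that contains a cheater is the player elimination of Hirt, Maurer and
Przydatek~\cite{hmp}. To our knowledge, the new part is
Lemma~\ref{lem:poll} and the staged protocol built on it.

\section{Problem Setting}

We write $[a]=\{1,\dots,a\}$. Fix one iteration of gradient descent. Each of $p$
samples determines a \emph{partial gradient} $\g_i\in\A^d$, and the main node
must find the \emph{full gradient} $\g=\sum_{i\in[p]}\g_i$. As is implicit
in~\cite{hmyb}, the alphabet $\A$ is a finite abelian group with $|\A|\ge2$.

There are $n=m(s+u)$ workers, where $1\le u\le s+1$ and $m$ divides $p$. At most
$s$ of them are \emph{malicious} and may send arbitrary messages. The others are
\emph{honest}. We use the fractional repetition assignment~\cite{tandon}: the
workers form $m$ \emph{groups} of size $s+u$, the samples form $m$ blocks of
equal size, and all workers of a group hold the same block. Throughout,
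\[
  N=p/m,\qquad L=\lceil\log_2 N\rceil .
\]

\section{Byzantine-Resilient Gradient Coding}

\subsection{How to Catch Two Liars With One Envelope?}

The following example, with $s=3$ and $u=2$, contains the main idea.

\begin{example}
Five players know a list of numbers that are sealed in envelopes, and at least
two of the players are truthful. A referee wants the sum and may open one
envelope. Each player announces a sum. Suppose the referee finds two disjoint
pairs of players who disagree. By binary search, he narrows each disagreement to
a yes/no question about one envelope. He then puts the first question to the
three players outside the first pair.

If the five answers split $2:3$, he opens that envelope and catches two liars.
If they split $1:4$, the lone player is a liar and belongs to the first pair.
The envelope can then be spent on the second pair, where it catches another
liar. In both cases he dismisses two liars, and the majority of the remaining
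three players announced the correct sum.
\end{example}

\subsection{The Framework}

We recall the model of~\cite{hmyb}.

\begin{definition}[$s$-BGC scheme]
In round $0$, every worker is asked for the sum of its partial gradients. What
it sends is its \emph{initial response}. In each later round, the main node asks
any workers for specified functions of their own partial gradients, with values
of specified length. At the end of each round, it may compute partial gradients
locally. Its choices and its final output are determined by what it has seen.
Such a protocol is a \emph{Byzantine-resilient gradient coding scheme}
($s$-BGC scheme) if its output is $\g$ whenever at most $s$ workers are
malicious.
\end{definition}

\subsection{Figures of Merit}

The \emph{replication factor} $\rho$ is the number of workers per sample, so
here $\rho=s+u$. The other three figures are worst-case values: the number $c$
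of \emph{local computations}, the number $r$ of \emph{rounds} after round $0$,
and the \emph{communication overhead} $\kappa$, which is the number of symbols
of $\A$ that the workers send after round $0$. As in \cite[Appendix~E]{hmyb}, a
bit counts as $1/\log_2|\A|$ symbols.

\section{Bounds and a Construction by Pairing}

The main result is Theorem~\ref{thm:main}, and its proof is entirely contained
in Section~\ref{sec:scheme}. For completeness, we first derive the two converse
bounds of~\cite{hmyb}. They use the symmetrization attack of that paper, with
fixed values in place of random ones.

\subsection{The Attack}

Let $q=\lfloor s/u\rfloor$ and assume $N\ge q$, as the attack in~\cite{hmyb}
also requires. Fix a nonzero $\mathbf{e}\in\A^d$ and disjoint sets
$\Tset_1,\dots,\Tset_q$ of $u$ workers each in the first group. For a set
$\Iset=\{i_1<\dots<i_q\}$ of samples of that group, let $E_\Iset$ be the
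following execution. All partial gradients are zero. The workers in $\Tset_\ell$
answer as if $\g_{i_\ell}$ were $\mathbf{e}$ and the rest were zero. All other
workers are honest.

\subsection{Fundamental Limits}

\begin{theorem}[{\cite[Theorem~1]{hmyb}}]\label{thm:c}
If $N\ge q$, every $s$-BGC scheme has $c\ge q$.
\end{theorem}
\begin{IEEEproof}
We show that in $E_\Iset$ the main node computes $\g_i$ for every $i\in\Iset$.
Suppose it omits $i_\ell$. Change $\g_{i_\ell}$ to $\mathbf{e}$, let
$\Tset_\ell$ be honest, and let the other $s$ workers of the first group be
malicious and answer as before. The main node sees exactly the same, although
$\g$ has changed. This is a contradiction.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~2]{hmyb}}]\label{thm:kappa}
If $N\ge q$, every $s$-BGC scheme with $c=q$ has
$\kappa\ge\log_{|\A|}\binom{N}{q}$.
\end{theorem}
\begin{IEEEproof}
By the previous proof, the set of indices computed in $E_\Iset$ is exactly
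$\Iset$. The initial responses in $E_\Iset$ do not depend on $\Iset$. Run the
main node on these responses, let all local computations return zero, and draw
every requested symbol or bit uniformly and independently. For each $\Iset$,
this run coincides with $E_\Iset$ with probability at least $|\A|^{-\kappa}$,
and these $\binom{N}{q}$ events are disjoint.
\end{IEEEproof}

\subsection{Construction of the Scheme}\label{sec:scheme}

\begin{theorem}\label{thm:main}
For $1\le u\le s+1$, there is an $s$-BGC scheme with $\rho=s+u$,
$c\le\lfloor s/u\rfloor$, $r\le(s+1-u)L$, and
\[
  \kappa\le(s+1-u)\left(2L+\frac{s+3u}{2\log_2|\A|}\right).
\]
The same scheme satisfies $r\le\lfloor s/u\rfloor(L+1)$.
\end{theorem}

The first sentence gives the parameters of \cite[Theorem~3]{hmyb}, and the
second is new.

A \emph{dispute} of a pair of workers is a yes/no question about one partial
gradient of their group, together with opposite answers assigned to the two
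workers, such that the answer of an honest worker is always true. Any worker of
the group can answer the question with one bit, and the main node can decide it
with one local computation.

\begin{lemma}\label{lem:search}
If two workers of a group have different initial responses, the main node
obtains a dispute for them in at most $L$ rounds, in each of which both workers
send one symbol.
\end{lemma}
\begin{IEEEproof}
Fix a coordinate in which the responses differ. Let $x_1,\dots,x_N$ be the
entries of the group's partial gradients in that coordinate, and put
$y_i=x_1+\dots+x_i$. The main node keeps indices $a<b$ such that the two workers
have reported equal values for $y_a$ and different values for $y_b$. It starts
with $b=N$ and $a=0$, where both are deemed to report $y_0=0$. It asks both for
$y_h$ with $h=\lfloor(a+b)/2\rfloor$, and replaces $a$ by $h$ if they agree and
$b$ by $h$ otherwise. After at most $L$ rounds, $b=a+1$.

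Let $\alpha$ be the common report for $y_a$, and let $\beta$ be the first
worker's report for $y_b$. The question is whether $\alpha+x_b=\beta$. The first
worker is assigned ``yes'' and the second ``no''. An honest worker's report for
$y_b$ equals $\alpha+x_b$, so its answer is true.
\end{IEEEproof}

Now let $\Sset$ be a set of workers of one group that contains disjoint pairs
$\Pset_1,\dots,\Pset_k$ with disputes $Q_1,\dots,Q_k$. The \emph{poll} is a
single round in which, for each $j<k$, all workers in
$\Sset\setminus(\Pset_1\cup\dots\cup\Pset_j)$ answer $Q_j$. For $k=1$ it is
empty and is skipped.

\begin{lemma}\label{lem:poll}
If $\Sset$ contains at least $k$ honest workers, then the poll and one local
computation expose $k$ malicious workers in $\Sset$.
\end{lemma}
\begin{IEEEproof}
We use induction on $k$. For $k=1$, decide $Q_1$ locally. One worker of
$\Pset_1$ has the false answer.

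For $k\ge2$, every worker in $\Sset$ has an answer to $Q_1$, and the true answer
has at least $k$ supporters. If both answers have at least $k$ supporters,
decide $Q_1$ locally, which exposes $k$ workers. Otherwise, the answer with
fewer than $k$ supporters is false, and its supporter in $\Pset_1$ is exposed
for free. The set $\Sset\setminus\Pset_1$ still contains at least $k-1$ honest
workers, and its poll on $Q_2,\dots,Q_k$ is part of the poll already taken. By
induction, one local computation exposes $k-1$ workers in it.
\end{IEEEproof}

\medskip\noindent\textbf{The protocol.}
The main node sets $w=s+u$ and treats the groups one after another, without
resetting $w$. On entering a group, it lets $\Sset$ be any $w$ workers of the
group and repeats the following steps.
\begin{enumerate}
\item Greedily form disjoint pairs of workers in $\Sset$ with different initial
responses, until all unpaired workers have the same initial response.
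\item If there are fewer than $u$ pairs, accept the response of the unpaired
workers and go to the next group.
\item Otherwise, run a \emph{stage} of size $k=\min\{u,\,w-2u+1\}$. Apply
Lemma~\ref{lem:search} to $k$ of the pairs in parallel, and then apply
Lemma~\ref{lem:poll}. Delete exactly $k$ exposed workers from $\Sset$ and
decrease $w$ by $k$.
\end{enumerate}
The output is the sum of the $m$ accepted responses.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assume $L\ge1$. The degenerate case $L=0$ is treated at the end.

\emph{Correctness.} At all times $|\Sset|=w$, and $s+u-w$ malicious workers have
been deleted. So $\Sset$ has at most $w-u$ malicious members and at least $u$
honest ones. In particular, Lemma~\ref{lem:poll} applies in Step~3. Each pair
contains at most one honest worker, so in Step~2 some honest worker is unpaired
and the accepted response is correct.

\emph{Local computations.} A stage needs $u$ disjoint pairs, so it starts with
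$w\ge2u$. It therefore has size $k\ge1$, and it ends with $w\ge2u-1$. Hence the
protocol terminates, and the sizes of all stages sum to at most $s+1-u$. A stage
of size less than $u$ ends with $w=2u-1$ and is the last one. So there are at
most $\lceil(s+1-u)/u\rceil=\lfloor s/u\rfloor$ stages, each with one local
computation.

\emph{Rounds.} A stage takes at most $L$ rounds if $k=1$, and at most
$L+1\le kL$ rounds if $k\ge2$. Summing over the stages gives both bounds on $r$.

\emph{Communication.} The searches of a stage cost at most $2kL$ symbols, hence
at most $2(s+1-u)L$ symbols in total. The poll of a stage that lowers the
counter from $w$ to $w-k$ costs
\[
  \sum_{j=1}^{k-1}(w-2j)\le w+(w-1)+\dots+(w-k+1)
\]
bits. All polls together thus cost at most
\[
  \sum_{v=2u}^{s+u}v=\frac{(s+1-u)(s+3u)}{2}
\]
bits, which gives the bound on $\kappa$.

Finally, if $L=0$, each group holds one sample and no interaction is needed. If
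only one initial response in a group has at least $u$ supporters, accept it.
Otherwise, compute that group's gradient locally. Each group of the second kind
contains at least $u$ malicious workers, so $c\le\lfloor s/u\rfloor$ and
$r=\kappa=0$.
\end{IEEEproof}

\subsection{Discussion}

In the schemes of~\cite{hmyb,unify}, the adversary decides whether a search
removes one worker for free or many workers at the price of a local computation,
and the analysis has to weigh these outcomes against each other.
Lemma~\ref{lem:poll} gives both outcomes the same price and the same yield. The
stage sizes are therefore $u,u,\dots,u$ and a remainder, whatever the adversary
does until the protocol stops, and no worst-case strategy has to be found. The
classes of~\cite{hmyb} and their bookkeeping reduce to one set and one counter.
Step~2 is the only stopping rule, and it covers both unanimity and majority
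decoding. For $u=s+1$ it is the only way a group can end, and we recover
DRACO~\cite{draco}.

Our count of rounds includes the polls. The count in \cite[Appendix~E]{hmyb}
covers the binary searches, but not the commitment step that follows each of
them. Running the searches of a stage in parallel pays for the poll, so the
stated bound holds with every round counted. It can also save much more. For
$s=10$, $u=5$ and $N=10^4$, the bound drops from $84$ rounds to $30$. We do not
address the refined communication bound of~\cite{journal}, and the gap to
Theorem~\ref{thm:kappa} remains.

\section{Conclusion}

We gave a short proof of the tradeoff of~\cite{hmyb} between replication, local
computation and communication. It rests on the fact that one local computation
exposes as many malicious workers as there are disjoint disagreeing pairs, up to
$u$. It would be interesting to know whether the same idea reduces the number of
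rounds for general data assignments, where single workers cannot be compared
directly.

\end{document}
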